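# Recommendations from Two Comparisons per User: Optimal Item Recovery and an Arithmetic Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the low-rank model of personalized pairwise comparisons when each user gives only a bounded number of binary answers. No individual user can be learned from such data, and we ask whether the items can. For logistic choices and an unknown continuous population of users, the answer depends on arithmetic: some bounded number of comparisons per user determines the item features if and only if they lie in a lattice, up to an affine map. A typical catalog therefore stays ambiguous even with infinitely many users. We show that for a random catalog of $n$ items of fixed rank, this ambiguity has size $\exp(-n^{\Theta(1)})$. Above that level, a polynomial-time algorithm recovers every item to accuracy $O(\sqrt{n\log n/N})$ from two comparisons by each of $N$ users. The algorithm knows neither the distribution of the users nor their individual link functions, yet its rate would be optimal even if every user's features and link were revealed. A second estimator has sample complexity polynomial in the rank.

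## 1 Introduction

A recommender system may have many users who each give very little feedback. The reusable part of what it can learn from them is the set of item features. Once these are known, serving a new user is a low-dimensional regression problem.

Sankagiri, Etesami and Grossglauser (2025) study a model in which user $u$ and item $i$ have features $a_u,v_i\in\mathbb R^r$, and $u$ prefers $i$ to $j$ with probability $g(\langle a_u,v_i-v_j\rangle)$. They prove that projected gradient descent recovers all the features, given a warm start and the exact choice probabilities of random triplets $(u;i,j)$. Their data are sparse, but the average user still makes $\Omega(r^2\log n)$ comparisons. We ask: *if each user answers only $k$ questions, with $k$ fixed and the answers binary, can a large number of users reveal the item features?*

Fitting users and items jointly is of little help here. If $k\le r$, a generic candidate catalog fits the answers of a typical user perfectly. The information lies in correlations across the population, and the link function distorts these nonlinearly.

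We give two answers. The first concerns exact recovery with the logistic link (Theorem 4.1). Three items at positions $0,1,q$ on a line, with $q\ge2$ an integer, require between $q/3$ and $2q$ comparisons per user. For the positions $0,1,\sqrt2$, no finite number is enough. In general, exact recovery is possible precisely for catalogs that lie in a lattice.

The second answer is that this obstruction is negligible for large catalogs. Two comparisons per user achieve the optimal rate until the number of users is exponential in a power of $n$ (Theorems 4.2 and 4.3). This holds at every fixed rank, even if each user has a different unknown analytic link. One comparison per user does not suffice. With unknown links, no number of binary ratings per user suffices either.

## 2 Related Work

### 2.1 On Matrix Completion

The closest result is that of Cao, Liang and Valiant (2023), who recover the column factors of a low-rank matrix from two real-valued entries per row. Zhang et al. (2026) give a nonconvex method for a constant expected number of entries per row. Both use the fact that the second-moment matrix of the rows has rank $r$. After a nonlinear link, that matrix generally has high rank, and its leading eigenvectors are not linear in the features. Ganti, Balzano and Willett (2015) allow one unknown link, but estimate the transformed matrix from many entries per row.

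### 2.2 On Learning From Comparisons

Park et al. (2015) and Negahban et al. (2018) analyze convex estimators for the low-rank comparison model. Fan, Kwon and Zhu (2025) and Li, Simchi-Levi and Sun (2026) develop entrywise guarantees and inference. These works assume a known link and estimate individual utilities, so consistency requires a growing number of comparisons per user. Oh and Shah (2014) and Wu et al. (2015) treat finitely many user types. Our first step resembles the latter's spectral analysis of net wins. For unrestricted utilities, Aiyer and Shao (2026) show that resolving average utilities to accuracy $\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ repetitions of a comparison.

Failure of identification under an unrestricted latent distribution is a known phenomenon. Chamberlain (2010) proves it for binary panel models by a convexity argument related to ours. Cui and Xu (2026) study the question for binary latent variable models. The sufficiency half of our lattice criterion uses the cancellation behind conditional logit estimation, which Verhelst and Glas (1995) apply to integer item slopes. The criterion itself is a statement about Freiman homomorphisms (Tao and Vu, 2006).

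### 2.3 Our Technical Contributions

To our knowledge, the lattice criterion, the two-sided bound on the ambiguity, and optimal recovery from two binary comparisons are new.

Our main device is to use one answer of a user as a weight on the other. This turns the whole population into a single vector-valued link that is bi-Lipschitz in $v_i-v_j$. Equal differences then determine the affine structure, an idea that goes back to Debreu (1958). We make it quantitative with stability arguments in the style of Hyers (1941) and Johnson and Barron (2004). A sampling inequality of the kind studied by Rieger and Zwicknagl (2010) gives accuracy far below the spacing between items.

## 3 Model

### 3.1 The Data Generation Process

A *catalog* is a matrix $V\in\mathbb R^{n\times r}$ with rows $v_1,\dots,v_n$. Each of $N$ users has a feature vector $a$ and a link $g$. We work with the odd function $h=2g-1:\mathbb R\to[-1,1]$. The pairs $(a,h)$ are drawn independently from an unknown *population* $\pi$. The logistic link is $h(t)=\tanh(t/2)$.

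Each user is shown $k$ independent uniform pairs $(i,j)\in[n]^2$. Given the user and the pairs, the answers $y\in\{\pm1\}$ are independent, with
$$\mathbb E[y\mid a,h,i,j]=h(\langle a,v_i-v_j\rangle).$$
A pair with $i=j$ gives a fair coin, so this design can be simulated from uniformly random distinct pairs. When $k=2$, we write the data of user $u$ as $(i_u,j_u,y_u)$ and $(i'_u,j'_u,y'_u)$.

### 3.2 Important Parameters

Let $|\cdot|$ be the Euclidean norm and $B_t$ the closed ball of radius $t$ about the origin.

- **(A1) Users.** We have $|a|\le1$ and $\mathbb E[aa^T]\succeq\sigma I$. Every link satisfies $0<\alpha\le h'\le\beta$ on $[-4,4]$.
- **(A2) Items.** The $v_i$ are independent draws from an unknown density $p$ on a convex body $\Omega$. Here $B_\rho\subseteq\Omega\subseteq B_1$, and $1/\mu\le p\cdot\operatorname{vol}(\Omega)\le\mu$ on $\Omega$.
- **(A3) Analytic links.** Every link satisfies $|h^{(q)}|\le\beta^q q!$ on $[-4,4]$ for all $q\ge1$.

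Logistic and probit links satisfy these conditions. A larger utility range can be absorbed into $h$.

The letters $C,c$ denote positive constants depending on $r,\alpha,\beta,\sigma,\mu,\rho$. The letter $K$ denotes a quantity bounded by a fixed polynomial in $r,\beta,\mu,1/\alpha,1/\sigma,1/\rho$. Their values may change between occurrences.

### 3.3 Symmetries in the Problem

Translating the items does not change the data, and an invertible linear map of the items can be undone on the users. We therefore measure error up to affine maps $T$:
$$d_\infty(\hat V,V)=\inf_T\max_i|T\hat v_i-v_i|,\qquad d_2(\hat V,V)^2=\inf_T\frac1n\sum_i|T\hat v_i-v_i|^2 .$$

Two further invariances explain our choice of data. If $\pi$ is symmetric under $a\mapsto-a$, a single answer is a fair coin, so $k=1$ reveals nothing.

For binary *ratings* with mean $h(\langle a,v_i\rangle)$, take users whose features are signed coordinate vectors. Apply $\tau(x)=(x+x^3)/2$ to every item coordinate and replace $h$ by $h\circ\tau^{-1}$. This nonaffine change preserves the law of any number of ratings per user.

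## 4 Algorithm and Results

We begin with exact recovery, for which we do not impose (A1)–(A3). All links are logistic, catalogs affinely span $\mathbb R^r$, and populations are not concentrated on a proper linear subspace. We say that $k$ comparisons *identify* $V$ under $\pi$ if every pair $(\tilde V,\tilde\pi)$ with the same data distribution has $\tilde V$ equal to an affine image of $V$. A population is *diffuse* if it dominates a positive multiple of Lebesgue measure on some ball.

Let $\mathcal K=\{b\in\mathbb R^n:\mathbf 1^Tb=0,\ V^Tb=0\}$ be the space of affine dependencies among the items. Define $\operatorname{ord}(V)$ as the least integer $d\ge0$ such that $\mathcal K$ is spanned by integer vectors of $\ell_1$ norm at most $2d$. If there is no such $d$, set $\operatorname{ord}(V)=\infty$.

**Theorem 4.1.** *For the logistic link:*

*(a) If $k\ge2\operatorname{ord}(V)$, then $k$ comparisons identify $V$ under every population.*

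*(b) If $k\binom n2<\operatorname{ord}(V)$, then $k$ comparisons do not identify $V$ under any diffuse population.*

*Moreover, $\operatorname{ord}(V)$ is finite if and only if an invertible affine map sends all the items into $\mathbb Z^r$.*

For the catalog $0,1,q$, the space $\mathcal K$ is spanned by $(q-1,-q,1)$, so the order is $q$.

We now turn to large catalogs. Set
$$S=\frac{(r+1)\mu}{\rho},\quad \gamma=\frac{\alpha^2\sigma}2,\quad \eta=\frac{\gamma}{3S\beta},\quad D=\Big\lceil\frac3{\eta^2}\Big\rceil,\quad R=\frac{\sqrt D}\eta,\quad \ell=\lceil\sqrt n\rceil .$$
For a sufficiently large constant $L$, let $\mathcal F$ be the class of real vector-valued trigonometric polynomials
$$f(\xi)=\sum_{\kappa\in\mathbb Z^d,\ |\kappa|\le\log^3N}f_\kappa e^{\mathrm i\langle\kappa,\xi\rangle}\qquad\text{with}\qquad\sum_\kappa|f_\kappa|e^{|\kappa|^{1/3}}\le L .$$
The dimensions will be clear from context. Divide the items into consecutive *blocks* of $r+1$, ignoring any remainder.

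**Algorithm 1.** Split the users into three groups of size $N'=\lfloor N/3\rfloor$.

1. *Weights.* From group 1, form $\hat M=\frac n{N'}\sum_u y_uy'_u\,e_{i_u}e_{i'_u}^T$. Let $W\in\mathbb R^{n\times D}$ hold its top $D$ left singular vectors. Let $\zeta_l$ be row $l$ of $\sqrt nW$, replaced by zero if its norm exceeds $R$. For every remaining user, set $\omega_u=y_uy'_u\zeta_{i'_u}$.

2. *Item averages.* From group 2, compute $\xi_i=\frac n{N'}\sum_u\mathbf 1\{i_u=i\}\,\omega_u$. Let $\mathcal N_i$ consist of the $\ell$ items $l$ with smallest $|\xi_l-\xi_i|$.

3. *Pair averages.* From group 3, compute $\bar\omega_{ij}=\frac{n^2}{\ell^2N'}\sum_u\mathbf 1\{i_u\in\mathcal N_i,\ j_u\in\mathcal N_j\}\,\omega_u$. Choose $\hat\Gamma\in\mathcal F$ to minimize
$$\max_{i,j}\Big|\bar\omega_{ij}-\ell^{-2}\sum_{l\in\mathcal N_i,\,l'\in\mathcal N_j}\hat\Gamma(\xi_l,\xi_{l'})\Big|,$$
and set $\hat G_{ij}=\hat\Gamma(\xi_i,\xi_j)$.

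4. *Straightening.* Minimize
$$\max_{i,j}|f(\xi_i)-f(\xi_j)-F(\hat G_{ij})|$$
over all blocks and all $\mathbb R^r$-valued $f,F\in\mathcal F$ such that $f$ sends the block's points $\xi_i$ to $0,e_1,\dots,e_r$. Output $\hat v_i=f(\xi_i)$.

Steps 3 and 4 consist of $O(n)$ second-order cone programs, each with polylogarithmically many variables and $O(n^2)$ data constraints. Solving them to additive accuracy $1/N$ suffices. For fixed parameters, the running time is therefore polynomial in $n$ and $N$.

**Theorem 4.2 (main result).** *Assume (A2), and let $k=2$. With probability at least $1-1/n$, the catalog has the following property. For every population satisfying (A1) and (A3), and every $N$, Algorithm 1 achieves*
$$d_\infty(\hat V,V)\le C\sqrt{\frac{n\log n}N}+C\exp\big(-c\,n^{1/(10r)}\big)$$
*with probability at least $1-1/n$.*

The next theorem shows that both terms are needed.

**Theorem 4.3.** *Fix $\pi$ and $p$ satisfying (A1) and (A2), and let $n$ be sufficiently large. Constants may now depend on $\pi$ and $p$.*

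*(a) Suppose $kN\ge n\log n$. Every estimator has $d_\infty(\hat V,V)\ge c\sqrt{n\log n/(kN)}$ with probability at least $1/4$, even if it is told each user's features and link.*

*(b) Suppose the link is logistic and $\pi$ is diffuse. With probability at least $1-1/n$ over $V$, every $\tilde V$ with $\max_i|\tilde v_i-v_i|\le\exp(-n^{Ck})$ gives exactly the same data distribution under some population $\tilde\pi\ge\pi/2$ with the same support.*

*In particular, the second term in Theorem 4.2 cannot in general be replaced by $\exp(-n^{C'})$ for large $C'$.*

The constants in Theorem 4.2 may grow very quickly with $r$. Our last result shows that polynomially many items, and polynomially many comparisons per item, already suffice statistically. It does not need (A3).

**Theorem 4.4.** *Assume (A1) and (A2), and let $k=2$ and $N\ge Kn\log n$. An estimator based on exhaustive search achieves*
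$$d_2(\hat V,V)\le K\big(\sqrt{n/N}+n^{-1/8}\big)$$
*with probability at least $0.9$.*

## 5 Proof Outline

We state the lemmas behind Theorem 4.2 here and prove everything in the appendices. Put $\varepsilon=\sqrt{n\log n/N}$. Conditional on the catalog and on group 1, define
$$\phi(x)=\frac1n\sum_jh(\langle a,x-v_j\rangle),\qquad \psi=\frac1n\sum_l\phi(v_l)\zeta_l,$$
$$G(x)=\mathbb E_\pi[h(\langle a,x\rangle)\psi],\qquad \Phi(x)=\mathbb E_\pi[\phi(x)\psi].$$
Here $\phi$ and $\psi$ depend on the user. A user's two answers are conditionally independent, so
$$\mathbb E[\omega_u\mid i_u,j_u]=G(v_{i_u}-v_{j_u}),\qquad \mathbb E[\omega_u\mid i_u]=\Phi(v_{i_u}).\tag{1}$$

**Reducing the population to one link.** The first lemma uses the catalog condition (R1) of Appendix A.2.

**Lemma 5.1.** *Assume (A1), (R1), $n\ge K$ and $N\ge Kn\log n$. Then $|\psi|\le1$. With probability at least $1-n^{-2}$, there is $Q\in\mathbb R^{r\times D}$ with $\|Q\|\le S$ such that, for $T\in\{G,\Phi\}$ and $x,x'\in B_3$,*
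$$\langle x-x',Q(T(x)-T(x'))\rangle\ge\gamma|x-x'|^2,\qquad \frac\gamma S|x-x'|\le|T(x)-T(x')|\le\beta|x-x'| .$$

We condition on this event from now on.

**Lemma 5.2.** *We have $\mathbb E|\xi_i-\Phi(v_i)|^2\le Kn/N$. With probability at least $1-n^{-2}$, for all $i,j$,*
$$|\xi_i-\Phi(v_i)|\le K\varepsilon,\qquad \Big|\bar\omega_{ij}-\ell^{-2}\sum_{l\in\mathcal N_i,\,l'\in\mathcal N_j}G(v_l-v_{l'})\Big|\le K\varepsilon .$$

**Removing the distortion.** Step 2 thus finds the items up to the unknown nonlinear map $\Phi$. The next lemma shows that $\mathcal F$ is rich enough to invert it.

**Lemma 5.3.** *Assume (A3). There are $\Phi^-,G^-,\Gamma\in\mathcal F$, with weighted coefficient sums bounded independently of $L$, such that*
$$\Phi^-(\Phi(x))=x,\qquad G^-(G(x))=x,\qquad\Gamma(\Phi(v),\Phi(v'))=G(v-v')$$
*hold up to error $C/N$ for $x\in B_2$ and $v,v'\in B_1$.*

Conversely, we must show that any good fit inverts $\Phi$. Consider the residuals
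$$U_1(v,v')=\hat\Gamma(\Phi(v),\Phi(v'))-G(v-v'),$$
$$U_2(v,v')=f(\Phi(v))-f(\Phi(v'))-F(G(v-v')),$$
with $\hat\Gamma,f,F\in\mathcal F$ arbitrary.

**Lemma 5.4.** *Assume (A3), and let $U\in\{U_1,U_2\}$. Suppose that within distance $t$ of every point of $\Omega^2$ there is a probability measure on $\Omega^2$ under which the mean of $U$ has norm at most $\delta$. Then $\sup_{\Omega^2}|U|\le2\delta+C\exp(-ct^{-1/5})$.*

If $z=(x+y)/2$, the terms containing $F$ cancel in $U_2(x,z)-U_2(z,y)$. A small residual therefore makes $f\circ\Phi$ nearly preserve midpoints.

**Lemma 5.5.** *If $H$ is continuous and $|H(x)+H(y)-2H(\frac{x+y}2)|\le\delta$ on $\Omega$, then $H$ is uniformly within $r(2r+1)\delta/\rho$ of an affine map on $\Omega$.*

**Showing ambiguity.** The data distribution records finitely many integrals against $\pi$. If a small motion of the items preserves the linear relations among the integrands, reweighting the users undoes it. For the logistic link, it is enough to preserve the short integer relations among the items, which gives Theorem 4.1(b). For Theorem 4.3(b), we bound the conditioning of the reweighting through a Wronskian.

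## 6 Conclusion

A bounded number of binary comparisons per user almost never determines a catalog of more than $r+1$ items exactly. For a large random catalog, however, two comparisons per user give the same rate as knowing all the users, down to an error of $\exp(-n^{\Theta(1)})$.

We have not determined the exact exponent in this ambiguity. We also do not know whether the polynomial rank dependence of Theorem 4.4 can be achieved efficiently. Algorithm 1 has large constants, and we have not tested it experimentally.

## A Helper Lemmas

### A.1 Quoted Inequalities

**Matrix Bernstein** (Tropp, 2015, Corollary 6.2.1). Let $X$ be a random $d_1\times d_2$ matrix with $\|X\|\le L_0$ and $\|\mathbb EXX^T\|,\|\mathbb EX^TX\|\le b$. The mean of $m$ independent copies differs from $\mathbb EX$ by at least $t$ in norm with probability at most $(d_1+d_2)\exp(-mt^2/(2b+4L_0t/3))$.

**Markov** (Wilhelmsen, 1974). On a convex body containing a ball of radius $t$, a polynomial $P$ of degree at most $q$ satisfies $\sup|\nabla P|\le(2q^2/t)\sup|P|$.

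**Poincaré** (Payne and Weinberger, 1960). Under the uniform law on a convex body of diameter at most $2$, $\operatorname{Var}(f)\le\mathbb E|\nabla f|^2$. Under $p$, the same holds with an extra factor $\mu^2$.

**Cartan** (Levin, 1964, Chapter I, Theorem 11). Let $f$ be holomorphic on $|z|\le2et$, with $f(0)=1$ and $|f|\le M$, and let $0<\delta\le1$. Outside discs whose radii sum to at most $4\delta t$, we have $\log|f(z)|\ge-(2+\log\frac{3e}{2\delta})\log M$ on $|z|\le t$.

### A.2 Regular Catalogs

Let $\|\cdot\|_\Omega$ be the gauge function of $\Omega$, which is $1/\rho$-Lipschitz. Then
$$p_0(x)=(r+1)(1-\|x\|_\Omega)_+/\operatorname{vol}(\Omega)$$
is a Lipschitz probability density. On $\Omega$, put $s=-\nabla p_0/p$. Both $p_0/p$ and $|s|$ are at most $S$. For Lipschitz $f$ and $v\sim p$, integration by parts gives Stein's identity
$$\mathbb E[f(v)s(v)]=\int p_0\nabla f.\tag{2}$$

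Let $\mathcal R$ be the class of functions $x\mapsto\chi(\langle a,x\rangle)$ on $B_2$, where $|a|\le1$ and $\chi:[-2,2]\to[-1,1]$ is $\beta$-Lipschitz. Discretizing $a$ and $\chi$ gives, for $\delta\le1$, a uniform $\delta$-net of $\mathcal R$ with at most $e^{K/\delta}$ elements.

The *edge matrix* of a block $i_0,\dots,i_r$ has columns $v_{i_t}-v_{i_0}$. The block is *well shaped* if the least singular value of this matrix is at least $\rho/4$. Set $w=4(2\mu)^{1/r}n^{-1/(2r)}$. A catalog is *regular* if:

- **(R1)** $|\frac1n\sum_if(v_i)s(v_i)-\mathbb E[f(v)s(v)]|\le S\eta$ for every $f\in\mathcal R$;
- **(R2)** every ball of radius $w$ centered in $\Omega$ contains at least $\ell$ items;
- **(R3)** some block in the first half of the catalog is well shaped.

**Lemma A.1.** *Condition (R1) fails with probability at most $e^{K-n/K}$. The catalog is regular with probability at least $1-Ce^{-c\sqrt n}$.*

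*Proof.* For (R1), apply Hoeffding's inequality coordinatewise on an $\eta/4$-net of $\mathcal R$.

For (R2), take $n$ large and $x\in\Omega$. The ball of radius $w/2$ about $x$ contains $x+\frac w4(\Omega-x)\subseteq\Omega$, so it has probability at least $2/\sqrt n$. Apply the Chernoff bound at the $O(\sqrt n)$ points of a $w/2$-net.

For (R3), a block is well shaped if its items lie within $\rho/(8\sqrt r)$ of $0,\rho e_1/2,\dots,\rho e_r/2$, respectively. This has probability at least $c$, independently across blocks. ∎

### A.3 Separating Two Catalogs

**Lemma A.2.** *Suppose the rows of $V$ and $V'$ lie in $B_2$ and agree on a well-shaped block. For every $\hat V$,*
$$\max_i|v_i-v'_i|\le C\max\{d_\infty(\hat V,V),\,d_\infty(\hat V,V')\}.$$

*Proof.* Let affine maps $T,T'$ achieve errors at most $\delta$. We may assume $\delta\le c$. On the block, the points $T\hat v_i$ have an edge matrix with least singular value at least $\rho/8$. Hence $T$ is invertible. The affine map $T'T^{-1}-\mathrm{id}$ has norm at most $2\delta$ at these points, and therefore at most $C\delta$ on $B_3$. Evaluating it at each $T\hat v_i$ proves the claim. ∎

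### A.4 Small Values of Analytic Functions

**Lemma A.3.** *Fix $\varrho>0$. Let $t_0$ be real and $H\ge2$. Suppose $f$ is holomorphic with $|f|\le e^H$ on $|t-t_0|\le12\varrho$, and $|f^{(l)}(t_0)|\ge e^{-H}$ for some $l\le H$. Then $|f|\ge e^{-C_\varrho H^2}$ on $[t_0-\varrho,t_0+\varrho]$ outside a set of measure at most $\varrho/H$.*

*Proof.* Cauchy's estimate gives a complex point $t_1$ within $\varrho$ of $t_0$ with $|f(t_1)|\ge e^{-H}\varrho^l/l!$. Apply Cartan's inequality to $f(t_1+z)/f(t_1)$, with radius $2\varrho$ and $\delta=1/(16H)$. ∎

**Lemma A.4.** *Let $x_1,\dots,x_n$ be independent, with absolute values and densities bounded by a constant. Let $P$ be a nonzero integer polynomial in $2n$ variables of degree at most $d$, where $d\ge n\ge2$. With probability at least $1-1/n$,*
$$|P(x_1,\dots,x_n,e^{x_1},\dots,e^{x_n})|\ge\exp(-d^C).$$

*Proof.* First consider $f(x)=\sum_{j,l=0}^db_{jl}x^je^{lx}$ with $\max|b_{jl}|=1$. The functions $x^je^{lx}$ form a basis of solutions of a constant-coefficient differential equation of order $E=(d+1)^2$. The map from $(b_{jl})$ to $(f^{(q)}(0))_{q<E}$ is therefore invertible. Its matrix has integer entries bounded by $E^E$. By Cramer's rule, one of these derivatives has size at least $\exp(-d^C)$. Also, $|f|\le e^{Cd}$ on any fixed disc. After increasing $C$, Lemma A.3 gives $|f(x_1)|\ge\exp(-d^C)$ with probability at least $1-n^{-2}$.

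Now substitute the variables into $P$ one at a time. At each step, choose a monomial in the remaining variables that is attached to a coefficient of largest absolute value. Its coefficient, as a function of the current variable, is a multiple of such an $f$. With conditional probability at least $1-n^{-2}$, the largest coefficient thus shrinks by a factor of at most $\exp(d^C)$. It is initially at least $1$, and a union bound finishes the proof. ∎

## B Initial Lemmas

### B.1 Proof of Lemma 5.1

Let $\varphi=n^{-1/2}(\phi(v_l))_{l\le n}$ and $M=\mathbb E_\pi[\varphi\varphi^T]$. Then $|\varphi|\le1$, $\operatorname{tr}M\le1$ and $\mathbb E\hat M=M$. Matrix Bernstein with $L_0=b=n$ gives $\|\hat M-M\|\le\eta^2/3$ with probability at least $1-n^{-2}$. On this event, the projection $P=WW^T$ satisfies
$$\|(I-P)M\|\le\sigma_{D+1}(\hat M)+\eta^2/3\le1/D+2\eta^2/3\le\eta^2 .$$

Step 1 zeroes at most $nD/R^2=n\eta^2$ rows. We have $\psi=W^T\varphi'$, where $\varphi'$ is $\varphi$ with those coordinates zeroed. Hence $|\psi|\le1$ and $|\psi-W^T\varphi|\le\eta$.

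Let $Z\in\mathbb R^{n\times r}$ have rows $s(v_l)/\sqrt n$, and put $Q=Z^TW$. Then $\|Q\|\le\|Z\|_F\le S$, and
$$\mathbb E|Z^T(I-P)\varphi|^2\le S^2\eta^2.$$
Since $\phi\in\mathcal R$, condition (R1) and identity (2) give $|Z^T\varphi-b\,a|\le S\eta$ for a user-dependent scalar $b\in[\alpha,\beta]$. Adding the three errors,
$$\big(\mathbb E|Q\psi-b\,a|^2\big)^{1/2}\le3S\eta.$$

Let $e=x-x'$. For either choice of $T$, the mean value theorem gives $T(x)-T(x')=\mathbb E[b'\langle a,e\rangle\psi]$, with a user-dependent $b'\in[\alpha,\beta]$. This proves the upper Lipschitz bound. It also gives
$$\langle e,Q(T(x)-T(x'))\rangle\ge(\alpha^2\sigma-3S\eta\beta)|e|^2=\gamma|e|^2 .$$
The lower Lipschitz bound follows from $\|Q\|\le S$. ∎

### B.2 Proof of Lemma 5.2

Conditional on the earlier groups, each statistic is an average of $N'$ independent, identically distributed vectors. By (1), these have the stated mean. Since $n^2/\ell^2\le n$, they have norm at most $nR$ and expected squared norm at most $nR^2$. This gives the first claim. The second follows from matrix Bernstein and a union bound. ∎

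### B.3 Proof of Lemma 5.3

By (A3), $G$ and $\Phi$ extend to bounded holomorphic maps on a complex neighborhood of $B_3$ of width $c$. Let $T$ be $QG$ or $Q\Phi$. By Lemma 5.1, $T$ is injective on $B_3$ and its Jacobian has inverse of norm at most $1/\gamma$. The holomorphic inverse function theorem gives local inverses on balls of radius $c$ about all points of $T(B_2)$. On real points they take values in $B_3$, so they agree by injectivity. Thus $T^{-1}$ has derivatives of order $q$ bounded by $C^{q+1}q!$ on a real $c$-neighborhood of $T(B_2)$.

We use the standard properties of the Gevrey class defined by derivative bounds $C^{q+1}(q!)^2$. It contains compactly supported mollifiers, and it is closed under products and composition, with uniform constants.

Multiply $T^{-1}$ by a cutoff in this class that equals $1$ on $T(B_2)$, and compose with $Q$. This gives exact left inverses $\Phi^-$ and $G^-$. Cut off $G$ outside $B_2$ in the same way, and set $\Gamma(\xi,\xi')=G(\Phi^-(\xi)-\Phi^-(\xi'))$. Since $|G|,|\Phi|\le1$, we may cut off all three functions to have support in $[-2,2]^d$, and periodize them, without changing the identities.

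Repeated integration by parts bounds their Fourier coefficients by $C\exp(-c|\kappa|^{1/2})$. Their weighted coefficient sums are therefore at most $C$. Discarding the frequencies above $\log^3N$ changes their values by at most $C/N$. ∎

### B.4 Proof of Lemma 5.4

Let $T$ be any of the inner maps in $U_1$ or $U_2$. It is holomorphic near $\Omega^2$, has bounded derivative, and is real on real points. Hence $|e^{\mathrm i\langle\kappa,T\rangle}|\le C$ within complex distance $c/(1+|\kappa|)$ of $\Omega^2$. By Cauchy's estimate, its directional derivatives of order $q$ are at most $C^{q+1}q!(1+|\kappa|)^q$. Since $(1+|\kappa|)^qe^{-|\kappa|^{1/3}}\le(Cq)^{3q}$, those of $U$ are at most $q!(Cq^3)^q$.

By pairing with a unit vector, we may take $U$ to be scalar. The hypothesis gives
$$\sup|U|\le\delta+t\sup|\nabla U|.$$
Fix $x\in\Omega^2$, an integer $q\ge2$ and $\tau\le1$. The convex set $x+\tau(\Omega^2-x)$ lies in $\Omega^2$ and contains a ball of radius $\tau\rho$. On this set, the Taylor polynomial of $U$ at $x$ of degree $q-1$ is bounded by $\sup|U|+(C\tau q^3)^q$. Markov's inequality with $\tau=4q^2t/\rho$ gives
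$$t|\nabla U(x)|\le\tfrac12\sup|U|+\tfrac12(Ctq^5)^q .$$
Choose $q=\lfloor ct^{-1/5}\rfloor$, with $c$ small enough that $\tau\le1$ and $Ctq^5\le1/e$. This proves the claim when $q\ge2$. Otherwise the claim follows from $|U|\le C$. ∎

### B.5 Proof of Lemma 5.5

On a segment, let $E$ be the largest deviation of $H$ from linear interpolation between the endpoints. Reflect the nearer endpoint through a point where the maximum is attained. The hypothesis gives $2E\le E+\delta$, so $E\le\delta$.

Subtract the affine map that agrees with $H$ at the vertices of a regular simplex inscribed in $B_\rho$. By induction on the dimension of the faces, $|H|\le r\delta$ on the simplex. The simplex contains $B_{\rho/r}$. For $x\in\Omega$, the segment bound now gives
$$\frac\rho r|H(x)|\le|H(\rho x/r)|+|H(0)|+\delta\le(2r+1)\delta.\qquad∎$$

## C Identifiability and Lower Bounds

### C.1 Reweighting the Population

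For the logistic link, write $z_i=e^{\langle a,v_i\rangle}$. Given the user and the pairs, the probability of a list of answers has the form
$$\prod_{t=1}^k\frac{z_{i_t}}{z_{i_t}+z_{j_t}}.\tag{3}$$
For a function $\theta(z)$, let $\theta^V(a)$ denote its value at these $z_i$.

Suppose $\pi$ dominates $c_0\,da$ on a ball $B$. Given functions $\theta_1,\dots,\theta_J$ with values in $[0,1]$, consider the linear system
$$\sum_{l=1}^J\Big(\int_B\theta_j^{\tilde V}\theta_l^V\,da\Big)t_l=\int(\theta_j^V-\theta_j^{\tilde V})\,d\pi,\qquad j=1,\dots,J.\tag{4}$$
If it has a solution with $\sum_l|t_l|\le c_0/2$, then
$$\tilde\pi=\pi+\mathbf 1_B\sum_lt_l\theta^V_l\,da$$
satisfies $\tilde\pi\ge\pi/2$ and $\int\theta_j^{\tilde V}d\tilde\pi=\int\theta_j^Vd\pi$ for all $j$.

Suppose also that each function (3) is the same linear combination of the $\theta_j$ for both catalogs. Then all answer probabilities agree under $(V,\pi)$ and $(\tilde V,\tilde\pi)$. Summing over the answers shows that $\tilde\pi$ has total mass one.

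### C.2 Proof of Theorem 4.1

The space $\mathcal K^\perp$ is spanned by $\mathbf 1$ and the columns of $V$. Thus $\tilde V$ is an affine image of $V$ exactly when $\tilde V^T$ annihilates $\mathcal K$. Also, $\mathcal K$ is spanned by integer vectors exactly when $\mathbf 1$ extends to a basis of $\mathcal K^\perp$ consisting of integer vectors. This proves the last assertion.

*(a)* Let $b\in\mathcal K$ be an integer vector with $\|b\|_1=2d\le k$. Write $b=\sum_{t\le d}(e_{i_t}-e_{j_t})$. Let $P_+(a)$ be the probability that every $i_t$ beats $j_t$, and $P_-(a)$ the probability that every $j_t$ beats $i_t$. Then
$$P_+(a)/P_-(a)=\exp\langle a,V^Tb\rangle=1.$$
Expanding the square shows that $\mathbb E(P_+-P_-)^2$ is determined by the law of $2d$ comparisons. It therefore also vanishes in any model $(\tilde V,\tilde\pi)$ with the same data distribution. Hence $\langle a,\tilde V^Tb\rangle=0$ for $\tilde\pi$-almost every $a$, which forces $\tilde V^Tb=0$. Such vectors $b$ span $\mathcal K$.

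*(b)* Put $d=k\binom n2$ and $\Delta(z)=\prod_{i<j}(z_i+z_j)^k$. Each function (3) is a fixed linear combination of the functions $z^\kappa/\Delta(z)$, where $z^\kappa$ ranges over the monomials of $\Delta$. These functions take values in $(0,1]$.

Choose one exponent $\kappa$ for each distinct value of $V^T\kappa$, and call the resulting functions $\theta_1,\dots,\theta_J$. Exponentials with distinct exponents are linearly independent on any ball. The Gram matrix of the $\theta_j^V$ on $B$ is therefore invertible.

Let $\mathcal L$ be the space of $\tilde V$ such that $\tilde V^Tb=0$ for every integer $b\in\mathcal K$ with $\|b\|_1\le2d$. If $V^T\kappa=V^T\kappa'$, then $\kappa-\kappa'$ is such a vector. So the same linear combinations of the $\theta_j$ represent (3) for every $\tilde V\in\mathcal L$.

At $\tilde V=V$, system (4) has an invertible matrix and zero right side. By dominated convergence, it has a sufficiently small solution for all nearby $\tilde V$. Since $d<\operatorname{ord}(V)$, the space $\mathcal L$ contains catalogs arbitrarily close to $V$ that are not affine images of it. Appendix C.1 completes the proof. ∎

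### C.3 Proof of Theorem 4.3

Write $V^i$ for the catalog obtained by moving $v_i$ to $v_i+\delta e_1$. By continuity of translation in $L^1$, the total variation distance between the laws of $V$ and $V^i$ tends to zero with $\delta$, uniformly in $n$.

*(a)* Take $\delta=c_1\sqrt{n\log n/(kN)}$, with $c_1$ small. Let $\mathbb P_0$ be the joint law of $V$, the users and the data. Let $\mathbb P_i$ be the same law, except that the answers are generated from $V^i$.

Assumption (A1) implies $|h|\le1-\alpha$ on $[-3,3]$. Item $i$ appears in at most $2kN/n$ comparisons in expectation, so
$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le CkN\delta^2/n=Cc_1^2\log n .$$

For $i$ in the second half of the catalog, let $E_i$ be the event that (R3) holds and $d_\infty(\hat V,V^i)<c_2\delta$. For small $c_2$, Lemma A.2 makes these events disjoint. Hence $\mathbb P_0(E_i)\le3/n$ for some $i$.

Suppose the estimator has error below $c_2\delta$ with probability exceeding $3/4$. The total variation bound and Lemma A.1 then give $\mathbb P_i(E_i)\ge1/2$. By data processing, $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\ge\frac12\log(n/3)-\log2$. This is a contradiction for small $c_1$ and large $n$.

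*(b)* Choose a basis $\theta_1,\dots,\theta_J$ among the functions (3), regarded as rational functions of $z$. Then $J\le n^{2k}$. We show that, with probability at least $1-1/n$, the Gram matrix of the $\theta_j^V$ on $B$ has least eigenvalue at least $\exp(-n^{Ck})$.

Shrink $B$ so that its center $a_0$ is nonzero. The variables $x_i=\langle a_0,v_i\rangle$ satisfy the hypotheses of Lemma A.4. Put
$$\vartheta_j(t)=\theta_j^V(ta_0)=\theta_j(e^{tx_1},\dots,e^{tx_n}).$$
Differentiation in $t$ acts as $\sum_ix_iz_i\partial_{z_i}$. The Wronskian of the $\vartheta_j$ therefore equals
$$P(x,z)\Big/\prod_{i\le j}(z_i+z_j)^{J(k+J)},\qquad z_i=e^{tx_i},$$
for an integer polynomial $P$ of degree at most $n^{Ck}$.

This polynomial is nonzero. Indeed, if the $x_i$ are rationally independent, distinct monomials in $z$ become distinct exponentials in $t$. The $\vartheta_j$ are then linearly independent analytic functions, and their Wronskian does not vanish identically.

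By Lemma A.4, with probability at least $1-1/n$ the Wronskian at $t=1$ has size at least $\exp(-n^{Ck})$. Each $\vartheta_j$ is holomorphic and bounded by $1$ on a fixed disc about $1$. The entries of the Wronskian matrix are thus at most $(CJ)^J$, and its least singular value is at least $\exp(-n^{Ck})$.

Consequently, for every unit vector $b$, some derivative of $\sum_jb_j\vartheta_j$ at $1$, of order below $J$, has size at least $\exp(-n^{Ck})$. Lemma A.3 gives a point $ta_0$, within half the radius of $B$ from its center, where $|\sum_jb_j\theta_j^V|\ge\exp(-n^{Ck})$. This function is $CkJ$-Lipschitz, so its $L^2(B)$ norm is at least $\exp(-n^{Ck})$ after increasing $C$. This proves the eigenvalue bound.

Moving each item by at most $\delta$ changes each $\theta_j^V$ by at most $Ck\delta$ on $B_1$. For $\delta=\exp(-n^{Ck})$ with $C$ large enough, (4) therefore has a solution with $\sum_l|t_l|\le c_0/2$. Appendix C.1 proves (b).

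For the last assertion, take $k=2$ and a diffuse logistic population with $\mathbb E[aa^T]\succeq2\sigma I$. Then $\tilde\pi$ also satisfies (A1). Suppose the improved version of Theorem 4.2 held. By the total variation bound, it would apply to both $V$ and $V^n$ for some $V$ satisfying (R3) and the conclusion of (b). The two instances have the same data distribution. For large $N$, a single output would then be within $o(\delta)$ of both, contradicting Lemma A.2. ∎

## D Proof of Main Result

We prove Theorem 4.2. Put $\bar\varepsilon=\varepsilon+\exp(-cn^{1/(10r)})$, with $c$ small. Since $d_\infty\le1$, we may assume that $n$ is large and $\bar\varepsilon$ is below any fixed constant. By Lemma A.1, the catalog is regular with probability at least $1-1/n$. Regularity does not depend on $\pi$ or $N$. Fix a regular catalog and work on the events of Lemmas 5.1 and 5.2. All functions in $\mathcal F$ are $C$-Lipschitz.

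*The pair estimates.* By Lemmas 5.2 and 5.3, the candidate $\Gamma$ has objective at most $C\varepsilon$ in Step 3. So does the minimizer. The average of $U_1(v_l,v_{l'})$ over each $\mathcal N_i\times\mathcal N_j$ therefore has norm at most $C\varepsilon$.

By (R2), every $l\in\mathcal N_i$ satisfies $|\xi_l-\xi_i|\le\beta w+C\varepsilon$. Lemmas 5.1 and 5.2 then give $|v_l-v_i|\le C(w+\varepsilon)$. Every point of $\Omega$ is within $w$ of an item, so Lemma 5.4 applies with $t=C(w+\varepsilon)$. Its last term is at most
$$C\exp(-cw^{-1/5})+C\exp(-c\varepsilon^{-1/5})\le C\bar\varepsilon .$$
We conclude that
$$\max_{i,j}|\hat G_{ij}-G(v_i-v_j)|\le C\bar\varepsilon.\tag{5}$$

*Step 4 has a good solution.* Take a well-shaped block. Its points $\Phi^-(\xi_i)$ are within $C\varepsilon$ of the true items. The affine map $x\mapsto A_0x+b_0$ sending them to $0,e_1,\dots,e_r$ thus has bounded coefficients. For $L$ large enough, $f=A_0\Phi^-+b_0$ and $F=A_0G^-$ are feasible. By (5), their objective is at most $C\bar\varepsilon$.

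*Every good solution is nearly affine.* For the minimizer in Step 4, $|U_2(v_i,v_j)|\le C\bar\varepsilon$ for all $i,j$. Lemma 5.4, applied with point masses and $t=2w$, extends this bound to $\Omega^2$. With $H=f\circ\Phi$ and $z=(x+y)/2$,
$$|H(x)+H(y)-2H(z)|=|U_2(x,z)-U_2(z,y)|\le C\bar\varepsilon .$$
Lemmas 5.5 and 5.2 give $A,b$ with $\max_i|\hat v_i-Av_i-b|\le C\bar\varepsilon$.

Let $E$ be the edge matrix of the selected block. The constraint in Step 4 gives $\|AE-I\|\le C\bar\varepsilon\le1/2$. Since $\|E\|\le2\sqrt r$, we obtain $\|A^{-1}\|\le4\sqrt r$. The affine map $x\mapsto A^{-1}(x-b)$ shows that $d_\infty(\hat V,V)\le C\bar\varepsilon$. ∎

## E Polynomial Dependence on the Rank

We first prove a mean-square counterpart of Lemma 5.5, following the argument of Johnson and Barron (2004). Below, $v,v'\sim p$ are independent and $\|\cdot\|_2$ is the corresponding $L^2$ norm.

**Lemma E.1.** *Let $f,F$ be Lipschitz, and put $U=f(v)-f(v')-F(v-v')$. Then $f$ is within $(1+\mu)S\|U\|_2$ of an affine map in $L^2(p)$.*

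*Proof.* Work with one coordinate at a time. Define
$$f_1(x)=\int\big(f(x')+F(x-x')\big)p_0(x')\,dx'.$$
Since $p_0\le Sp$, we have $\|f-f_1\|_2\le S\|U\|_2$. Identity (2), which also gives $\mathbb Es=0$, yields
$$\nabla f_1(v)=-\mathbb E_{v'}[F(v-v')s(v')]=\mathbb E[f(v')s(v')]+\mathbb E_{v'}[U\,s(v')].$$
Thus $\nabla f_1$ is within $S\|U\|_2$ of a constant vector. The Poincaré inequality finishes the proof. ∎

**Proof of Theorem 4.4.** Put $\delta=n^{-1/8}$ and $\varepsilon_2=\sqrt{n/N}+\delta$. We may assume $\varepsilon_2\le1/K$, since otherwise the claim is trivial. Run Steps 1 and 2 of Algorithm 1. By Lemmas A.1, 5.1 and 5.2, with probability at least $0.95$ the conclusion of Lemma 5.1 holds and
$$\frac1n\sum_i|\xi_i-\Phi(v_i)|^2\le K\varepsilon_2^2.\tag{6}$$

*A small net.* Let $\mathcal G$ consist of the maps $T(x)=\mathbb E[\chi(x)\psi]$ on $B_2$ that satisfy $|T(x)-T(x')|\ge(\gamma/S)|x-x'|$. Here $(\chi,\psi)$ is any random pair with $\chi\in\mathcal R$ and $\psi$ in the unit ball of $\mathbb R^D$. Both $G$ and $\Phi$ belong to $\mathcal G$.

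We use Maurey's sampling argument. Apply Hoeffding's inequality on a $\delta/\beta$-net of $B_2$. It shows that each $T$ is uniformly within $O(\delta)$ of an average of $K\delta^{-2}\log(2/\delta)$ terms $\chi\psi$. Each term can be rounded, with error $O(\delta)$, to one of $e^{K/\delta}$ choices. Hence $\mathcal G$ has a deterministic $\delta$-net $\mathcal G_\delta\subseteq\mathcal G$ with
$$\log|\mathcal G_\delta|\le K\delta^{-4}=K\sqrt n.$$

*The estimator.* For $T\in\mathcal G_\delta$, let $T^-$ be an $S/\gamma$-Lipschitz extension of $T^{-1}$ to $\mathbb R^D$, which exists by Kirszbraun's theorem. Let $\Pi_t$ be the projection onto $B_t$. Using group 3, choose $T_1,T_2\in\mathcal G_\delta$ to minimize
$$\frac1{N'}\sum_u\big|\omega_u-T_2(\Pi_1T_1^-\xi_{i_u}-\Pi_1T_1^-\xi_{j_u})\big|^2 .$$
Output $\hat v_i=\Pi_1T_1^-\xi_i$.

*Prediction error.* By Hoeffding's inequality, with probability at least $0.99$ all these objectives are within $K\delta^2$ of their conditional means. By (1), each mean is a common constant plus the candidate's mean squared error in predicting $G(v_i-v_j)$.

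Let $\Phi_0,G_0\in\mathcal G_\delta$ be within $\delta$ of $\Phi,G$. By (6), the candidate $(\Phi_0,G_0)$ has mean squared error at most $K\varepsilon_2^2$. The minimizer therefore does too. Put $f=\Pi_1T_1^-\Phi_0$. Using (6) again,
$$\frac1n\sum_i|\hat v_i-f(v_i)|^2\le K\varepsilon_2^2,\qquad \frac1{n^2}\sum_{i,j}|G_0(v_i-v_j)-T_2(f(v_i)-f(v_j))|^2\le K\varepsilon_2^2.\tag{7}$$

*Passing to the item distribution.* Let $Av+b$ be the best affine approximation to $f$ in $L^2(p)$. Identity (2) and Cauchy–Schwarz give $\operatorname{Cov}(v)\succeq S^{-2}I$. Since $|f|\le1$, it follows that $\|A\|,|b|\le K$.

Consider the second average in (7), together with $\frac1n\sum_i|f(v_i)-Av_i-b|^2$. Their summands are bounded by $K$ and are determined by four elements of $\mathcal G_\delta$. Apply the bounded differences inequality and a union bound over these elements. With probability at least $0.99$, both averages are within $K\delta^2$ of the corresponding integrals, for all choices at once. The diagonal terms contribute only $O(1/n)$. Hence
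$$\|G_0(v-v')-T_2(f(v)-f(v'))\|_2\le K\varepsilon_2.\tag{8}$$
Apply $T_2^-$ to both terms and use Lemma E.1 with $F=T_2^-G_0$. This gives $\|f(v)-Av-b\|_2\le K\varepsilon_2$. Returning to the empirical average and using (7),
$$\frac1n\sum_i|\hat v_i-Av_i-b|^2\le K\varepsilon_2^2 .$$

*Inverting $A$.* The map $\Lambda=G_0^-T_2\Pi_2$ is $K$-Lipschitz. By (8) and the affine approximation,
$$\|v-v'-\Lambda(A(v-v'))\|_2\le K\varepsilon_2.$$
For any unit vector $e$, two applications of (2) give
$$1=\mathbb E[\langle e,v-v'\rangle\langle e,s(v)\rangle]\le K\varepsilon_2+\mathbb E[\langle e,\Lambda(A(v-v'))\rangle\langle e,s(v)\rangle]\le K\varepsilon_2+K|Ae| .$$
Thus $\|A^{-1}\|\le K$, and $d_2(\hat V,V)\le K\varepsilon_2$. ∎
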